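# Measurement-dominated criticality without replicas: a multifractality theorem for relevant energy measurements in the Potts model, and a fixed-point theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $c_{\rm eff}$ theorem of Patil and Ludwig compares the two ends of a measurement-driven renormalization group (RG) flow, presupposing that the flow ends at a conformal fixed point. For energy measurements on the critical $Q$-state Potts model, the evidence for this fixed point comes from a replica expansion in $Q-2$ and from numerics. We prove three results without replicas or expansions.

First, on the square lattice we bound the exponents $X_n$ of the moments of conditioned connection probabilities. The bounds cover every informative finite-outcome measurement that leaves the conditioned model ferromagnetic. If the energy of the *unmeasured* model is relevant, in the sense of a power-law bound expected for $2<Q\le4$, then $X_n<nX_1$ for $n>1$ and $X_n=O(\ln^2n)$. For $1<Q<4$, unconditionally, $X_2>X_1$.

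Second, Gaussian measurement of any relevant conformally covariant random field flows to a conformally invariant limit. If the unmeasured Potts model and its relevant energy field have a conformally covariant scaling limit, this fixed point obeys the same bounds.

Third, for the cosine of the free boson (the continuum Ashkin–Teller energy), we prove unconditionally that the fixed point has an anomalous Edwards–Anderson exponent whenever the measurement is relevant.

## I. Introduction

Conditioning a critical system on noisy local measurements produces quenched randomness whose law is fixed by Bayes' rule [1, 2]. If a scaling field $\varphi$ of a $2D$ conformal field theory $S_*$ is measured, averages over outcomes are described by the $R\to1$ limit of

$$
-\mathbb S=-\sum_{a=1}^R S_*^{(a)}+\Delta\int d^2x\sum_{a\ne b}\varphi^{(a)}\varphi^{(b)} . \tag{1}
$$

The coupling is relevant when $\varphi$ has dimension $X<1$. Patil and Ludwig [3] showed, within the replica formalism, that the effective central charge then decreases along the flow. Extensions appear in Refs. [4, 5].

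These theorems leave open whether the flow ends at a conformal fixed point, and whether that fixed point is a new kind of criticality. The standard example is the $Q$-state Potts model with $\varphi$ the energy. Nahum and Jacobsen [1] found a fixed point at $\Delta=O(Q-2)$ by adapting the expansion for the random-bond model [6]; see also Ref. [7].

The signature of such a fixed point is the *multifractality* found by Ludwig [8]. The $n$th moment of a correlation function decays with an exponent $X_n$ that is not linear in $n$. This separates it from two simpler situations:

- If the record reveals nothing about large clusters, then $X_n=nX_1$.
- If the record determines them, then $X_n=X_1$.

Our main result, the **multifractality theorem**, excludes both:

$$
\boxed{X_1<X_n<nX_1\quad(n>1),\qquad X_n\le \Gamma\,(\ln n)^2\quad(n\ge2).} \tag{2}
$$

The lower bound holds unconditionally for $1<Q<4$. The upper bounds require Assumption 1 below. We prove these statements as power-law bounds, so the exponents need not exist. They hold on the lattice at any fixed measurement strength that leaves the conditioned couplings ferromagnetic, and in particular they cover $Q=3$. The last bound concerns a regime inaccessible to any fixed order in $Q-2$.

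The proof plays two features of the Fortuin–Kasteleyn (FK) clusters against each other. Energy fluctuations on every large scale exceed the measurement noise, so the record says something about connectivity on every scale. But connectivity also depends on single pivotal bonds, whose state a noisy record cannot certify.

The **fixed-point theorem** identifies the end of the flow as the unmeasured theory conditioned on the continuum field $\varphi$. This identification is elementary and gives conformal invariance. The lattice estimates are what show that the limit is nontrivial. We also treat the cosine of the free boson, where no assumption is needed.

We know of no earlier rigorous proof of multifractality for these flows. Our inputs are the results on planar FK percolation of Refs. [9–11] and on the free field of Refs. [12, 13]. The moment method for pivotal bonds comes from near-critical and dynamical percolation [14, 15]. The distinction between pivotality and thermal influence was stressed in Refs. [11, 16].

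Our assumptions concern only the unmeasured model. Let $\omega_e\in\{0,1\}$ be the critical FK bond variables, and set

$$
\delta(\ell)=\mathrm{Cov}\big(\omega_e,\omega_{e+(\lfloor\ell\rfloor,0)}\big)^{1/2},\qquad \lambda_\ell=\frac1{\ell^2\delta(\ell)} . \tag{3}
$$

For integer $Q$, $\delta^2$ is a constant multiple of the connected energy–energy correlator.

**Assumptions**

1. *Relevance.* There are $X<1$ and $c>0$ such that $\delta(\ell')\ge c\,(\ell/\ell')^X\delta(\ell)$ for $1\le\ell\le\ell'$.
2. *Scaling limit (used only in Theorem 2(ii)).* As the mesh $\eta\to0$, the indicators of annulus crossings and the variables $\mathcal E_\eta(f)=\lambda_{1/\eta}\sum_ef(\eta e)(\omega_e-\frac12)$ converge jointly in law. Here $f$ is bounded, piecewise continuous and compactly supported. The limits are the crossing indicators and the energy field $\mathcal E$ of a conformally covariant continuum model.

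Assumption 1 is the lattice form of the relevance condition of Ref. [3]. It is expected for $2<Q\le4$, where the predicted energy dimension is $4/5$ at $Q=3$ and $1/2$ at $Q=4$. We prove neither assumption. For conformal invariance at $Q=4$, see Ref. [17].

Section II proves the multifractality theorem and Sec. III the fixed-point theorem. Section IV treats the free boson, and Sec. V describes what remains open. Two estimates on the unmeasured model are derived in the appendices.

## II. The multifractality theorem

### A. Setting and statement

The FK measure $\mu_\lambda$ on $\mathbb Z^2$ has weights $(\sqrt Q\,e^\lambda)^{\#\text{open}}Q^{\#\text{clusters}}$. We take $1<Q\le4$. The critical measure is $\mu=\mu_0$, and $\mu(\omega_e)=\frac12$. Let $\Lambda_r=[-r,r]^2$, and write $\mu^\xi_{\Lambda,\lambda}$ for the measure on $\Lambda$ with boundary condition $\xi$. From now on $R$ denotes a length.

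Fix two distinct, strictly positive probability vectors $V_0,V_1$ on a finite set. The *record* $m$ consists of outcomes $m_e$ drawn, independently given $\omega$, from $V_{\omega_e}$. We write $\mathbb P$ and $\mathbb E$ for the joint law of $(\omega,m)$, and an overbar for averages over $m$.

For integer $Q$ this includes ordinary bond-energy measurements. Let $m_e$ have law $W_1$ when the two spins on $e$ agree, and law $W_0>0$ otherwise, with $W_1\ne W_0$. The conditioned model has couplings

$$
J_e=\ln(1+\sqrt Q)+\ln\frac{W_1(m_e)}{W_0(m_e)} .
$$

Suppose $J_e>0$ for every outcome, as holds for all sufficiently weak measurements. With $p=\sqrt Q/(1+\sqrt Q)$, the vectors

$$
V_0=W_0,\qquad V_1=\big[W_1-(1-p)W_0\big]/p
$$

are then strictly positive. In the Edwards–Sokal coupling [18], a bond between equal spins is open with probability $p$, and all other bonds are closed. Drawing $m_e$ from $V_{\omega_e}$ therefore reproduces $W_0$ and $W_1$, and the spins are independent of $m$ given $\omega$. Hence

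$$
\langle\delta_{\sigma_0\sigma_x}\rangle_m-\tfrac1Q=\big(1-\tfrac1Q\big)\,\mathbb P(0\leftrightarrow x\mid m). \tag{4}
$$

An *$(r,R)$-connection event* is an event $A=\{S\leftrightarrow S'\}$, where $S\subset\Lambda_r$ and $S'\subset\{\|x\|_\infty\ge R\}$ are finite and nonempty. Examples are the event in Eq. (4) and the annulus crossing $A(r,R)=\{\Lambda_r\leftrightarrow\partial\Lambda_R\}$. Put

$$
P_m=\mathbb P(A\mid m),\qquad\text{so that}\qquad\overline{P_m}=\mu(A).
$$

**Theorem 1.** *The following bounds hold uniformly in $1\le r\le R$ and in the $(r,R)$-connection event $A$.*

*(a) Under Assumption 1, for every $n>1$,*
$$\overline{P_m^n}\ \ge\ c_n\,\mu(A)^n\,(R/r)^{\gamma(n-1)} .$$

*(b) Under Assumption 1, for $n\ge2$ and $A=A(r,R)$,*
$$\overline{P_m^n}\ \ge\ c_n\,(r/R)^{\Gamma(\ln n)^2}.$$

*(c) If $Q<4$, with no further assumption,*
$$\overline{P_m^2}\ \le\ C\,\mu(A)\,(r/R)^{\gamma'} .$$

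*The exponents $\gamma,\Gamma>0$ depend only on $Q$. The positive constants $c_n,C,\gamma'$ may also depend on the measurement.*

Hölder's inequality extends (c) to $1<n<2$, with exponent $(n-1)\gamma'$. For $n>2$ we have $P_m^n\le P_m^2$. If $\overline{P_m^n}=R^{-X_n+o(1)}$ for $A=A(1,R)$, Eq. (2) follows. Since $\gamma$ does not depend on the measurement, the anomalous exponent does not vanish as the measurement becomes weak.

### B. Facts about the unmeasured model

We use the domain Markov property, monotonicity in couplings and boundary conditions, and the FKG inequality without further comment. We also use the following published results. The symbol $\asymp$ means equality up to constant factors.

**(F1) Crossings and mixing** [9]. Primal and dual crossings of rectangles of fixed aspect ratio have $\mu$-probability bounded below. Let $F\ge0$ depend on the bonds in $\Lambda_\rho$, and $G\ge0$ on the bonds outside $\Lambda_{\rho'}$, with $\rho'\ge2\rho$. Then $\mu(FG)\asymp\mu(F)\mu(G)$, and the ratio of the two sides is $1+O((\rho/\rho')^c)$.

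**(F2) Four arms, $Q<4$** [10]. Let $\pi_4(r,R)$ be the probability of four alternating arms across $\Lambda_R\setminus\Lambda_r$, and $\pi_4(R)$ the probability of four such arms from a single bond. These probabilities are quasi-multiplicative. The arms can be separated and extended to prescribed landing zones at a constant cost. Moreover $\pi_4(r,R)\ge c(r/R)^{2-c}$.

**(F3) Near-critical scaling** [11]. Let $L=L(\lambda)$ be the correlation length. Let $D_\lambda(\ell)$ be the difference between the wired and free expectations of the central bond of $\Lambda_\ell$. For small $\lambda\neq0$ and $\ell\le L$,

$$
D_\lambda(\ell)\asymp\delta(\ell),\qquad|\lambda|\,L^2\delta(L)\asymp1,\qquad\frac{d}{d\lambda}\mu_\lambda(\omega_e)\le C\sum_{\ell\le L}\ell\,\delta(\ell)^2 .
$$

Also $\delta(\ell')\le C(\ell/\ell')^c\delta(\ell)$ for $\ell\le\ell'$. For $\lambda<0$ and every $\xi$,
$$\mu^\xi_{\Lambda_{2s},\lambda}(A(s/2,s))\le Ce^{-cs/L}.$$
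By duality, the same holds for dual crossings when $\lambda>0$.

For a connection event $A$, put $I_\rho=\{S\leftrightarrow\partial\Lambda_\rho\}$ and $O_\rho=\{\Lambda_\rho\leftrightarrow S'\}$. Suppose $2r\le\rho\le\rho'\le R/2$, with $\rho'/\rho$ bounded. Gluing with open circuits and a radial crossing, by (F1) and FKG, gives

$$
\mu(I_\rho)\,\mu(O_{\rho'})\le C\mu(A),\qquad\mu(O_{\rho'})\le C\mu(O_\rho). \tag{5}
$$

The next lemma is derived from (F3) in App. A.

**Lemma 1.** *Suppose Assumption 1 holds, and fix $k\ge1$. For all large $\ell$ and all $\xi$:*

*(i) If $|\lambda|\le k\lambda_\ell$, the central bond satisfies $|\mu^\xi_{\Lambda_\ell,\lambda}(\omega_e)-\frac12|\le C\delta(\ell)$.*

*(ii) If $\lambda\le-\lambda_\ell/k$, then $\mu^\xi_{\Lambda_{2s},\lambda}(A(s/2,s))\le Ce^{-cs/\ell}$. The same bound holds for dual crossings if $\lambda\ge\lambda_\ell/k$.*

### C. Changing the temperature through the record

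Both lower bounds rest on one observation. Reweighting the record changes the local temperature exactly, at a bounded cost per correlation area.

Since $V_0\ne V_1$, there is a function $t$ with $\mathbb E[t(m_e)\mid\omega]=\omega_e$. For a small, finitely supported profile $(\lambda_e)$, define

$$
g(m)=\frac1{Z(\lambda)}\prod_e\big[1+(e^{\lambda_e}-1)\,t(m_e)\big],\qquad Z(\lambda)=\mu\big(e^{\sum_e\lambda_e\omega_e}\big). \tag{6}
$$

Then $g>0$ and $\mathbb E[g\mid\omega]=e^{\sum\lambda_e\omega_e}/Z(\lambda)$. Therefore

$$
\mathbb E[g(m)F(\omega)]=\mu_{[\lambda]}(F), \tag{7}
$$

where $\mu_{[\lambda]}$ is the FK measure with the inhomogeneous profile.

Given $\omega$, the second moment of each factor in Eq. (6) is at most $\exp(2\lambda_e\omega_e+C_V\lambda_e^2)$, where $C_V$ depends on the measurement. Hence $\mathbb Eg^2\le e^{C_V\sum\lambda_e^2}Z(2\lambda)/Z(\lambda)^2$. Convexity of $s\mapsto\ln Z(s\lambda)$ then gives

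$$
\ln\mathbb Eg^2\le\sum_e\Big(|\lambda_e|\,\big|\mu_{[2\lambda]}(\omega_e)-\tfrac12\big|+C_V\lambda_e^2\Big). \tag{8}
$$

Suppose the profile is bounded by $k\lambda_\ell$ in the box of radius $\ell$ around $e$. By monotonicity and Lemma 1(i), the first term for $e$ is at most $C\lambda_\ell\delta(\ell)=C\ell^{-2}$. Assumption 1 gives

$$
\ell\lambda_\ell\le C\ell^{X-1}\longrightarrow0 . \tag{9}
$$

So the second term is at most $\ell^{-2}$ once $\ell\ge\ell_0$. Thus **each such bond contributes at most $C\ell^{-2}$ to Eq. (8)**. Only $\ell_0$ depends on the measurement.

### D. Proof of the lower bounds

**Proof of (a).** We construct a test on each scale that distinguishes records conditioned on $A$ from typical records.

Let $b$ be a large constant, and suppose $\max(4r,b\ell_0)\le\rho\le R/32$. Take $\lambda_e=-\lambda_{\rho/b}$ on $\Lambda_{8\rho}\setminus\Lambda_\rho$ and zero elsewhere. Call the resulting function $g_\rho$. By Eq. (8),

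$$
\mathbb Eg_\rho=1,\qquad\mathbb Eg_\rho^2\le e^{Cb^2}.
$$

A crossing of $\Lambda_{8\rho}\setminus\Lambda_\rho$ crosses one of a bounded number of translates of $\Lambda_\rho\setminus\Lambda_{\rho/2}$ centred on $\partial\Lambda_{4\rho}$. Equation (7) and Lemma 1(ii) therefore give
$$\mathbb E[g_\rho1_{A(\rho,8\rho)}]\le Ce^{-cb}.$$

Now $A\subset I_{\rho/2}\cap A(\rho,8\rho)\cap O_{16\rho}$. Applying mixing twice and then Eq. (5), we obtain $\mathbb E[g_\rho1_A]\le Ce^{-cb}\mu(A)$. Fix $b$ so that this prefactor is at most $\frac14$.

Put $M=4e^{Cb^2}$ and $f_\rho=\min(g_\rho,M)$. Since $g_\rho-f_\rho\le g_\rho^2/M$,

$$
\mathbb Ef_\rho\ge\tfrac34,\qquad\mathbb E[f_\rho\mid A]\le\tfrac14 . \tag{10}
$$

Choose allowed scales $\rho_1<\dots<\rho_K$ in geometric progression with a large fixed ratio. We can take $K\ge c\ln(R/r)-C$, where only the additive constant depends on $\ell_0$. By mixing, the conditional mean of $f_{\rho_k}$, given all bonds and outcomes in $\Lambda_{8\rho_{k-1}}$, is at least $\frac12$.

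Let $\theta=1/(4M^2)$ and $T=-\theta\sum_kf_{\rho_k}$. Using $e^{-\theta f}\le1-\theta f+\theta/8$ and conditioning successively, we find

$$
\mathbb Ee^T\le e^{-3\theta K/8},\qquad\mathbb E[T\mid A]\ge-\theta K/4 . \tag{11}
$$

The law of $m$ given $A$ has density $P_m/\mu(A)$ relative to the law of $m$. The variational bound for relative entropy gives

$$
\mathbb E\Big[\ln\frac{P_m}{\mu(A)}\,\Big|\,A\Big]\ \ge\ \mathbb E[T\mid A]-\ln\mathbb Ee^T\ \ge\ \frac{\theta K}8 .
$$

By Jensen's inequality,

$$
\overline{P_m^n}=\mu(A)\,\mathbb E[P_m^{n-1}\mid A]\ge\mu(A)^n\,e^{(n-1)\theta K/8}.\qquad\blacksquare
$$

**Proof of (b).** We select records that make the system look ordered on every scale.

Let $b$ be large, $\rho_0=\max(r,b\ell_0)$ and $\rho_j=2^j\rho_0$. If $R\le8\rho_0$, the claim follows from (F1) and Jensen's inequality. Otherwise let $J$ be minimal with $\rho_J\ge4R$, and take

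$$
\lambda_e=+\lambda_{\rho_j/b}\quad\text{on }\Lambda_{\rho_{j+1}}\setminus\Lambda_{\rho_j},\qquad0\le j<J .
$$

The values on neighbouring annuli are comparable, so Eq. (8) gives $\mathbb Eg^2\le e^{Cb^2J}$.

If $A(4\rho_0,R)$ fails, a dual circuit surrounds $\Lambda_{4\rho_0}$ inside $\Lambda_R$. It meets the positive horizontal axis in some interval $[\rho_j,2\rho_j]$. It therefore crosses one of a bounded number of translates of $\Lambda_{\rho_j/4}\setminus\Lambda_{\rho_j/8}$ centred in that interval. By Lemma 1(ii) and FKG,

$$
\mu_{[\lambda]}\big(A(4\rho_0,R)\big)\ge(1-Ce^{-cb})^{CJ}.
$$

The measure $\mu_{[\lambda]}$ dominates $\mu$, and $\rho_0/r\le b\ell_0$. Extending the crossing to $\Lambda_r$ therefore costs a factor depending only on $b$ and $\ell_0$.

By Eq. (7) and Hölder's inequality, $\mu_{[\lambda]}(A)=\mathbb E[gP_m]\le\|P_m\|_n\|g\|_{n/(n-1)}$. For $n\ge2$, Jensen's inequality under the probability measure $g\,d\mathbb P$ gives $\|g\|^n_{n/(n-1)}\le\mathbb Eg^2$. Since $J\le\log_2(R/r)+3$,

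$$
\overline{P_m^n}\ \ge\ \frac{\mathbb E[g1_A]^n}{\mathbb Eg^2}\ \ge\ c(n,b,\ell_0)\,(r/R)^{Cne^{-cb}+Cb^2}. \tag{12}
$$

Take $b$ to be a sufficiently large multiple of $\ln n$. $\blacksquare$

### E. Proof of the upper bound

We build a reversible move that keeps the record fixed and cuts the connection with positive probability on each scale.

**Step 1: pivotal bonds.** At scale $\rho$, let $\mathcal C$ be the outermost open circuit around the origin in $\Lambda_{2\rho}\setminus\Lambda_\rho$. Let $\mathcal C'$ be the innermost one in $\Lambda_{6\rho}\setminus\Lambda_{5\rho}$. Let $B$ be the event that both exist and are connected to each other.

Let $N(\omega)$ count the bonds of $\Lambda_{4\rho}\setminus\Lambda_{3\rho}$ that are pivotal for $B$. Changing such a bond affects neither circuit. With $\nu=\rho^2\pi_4(\rho)$, App. B shows that

$$
\mu(N1_B)\ge c_0\nu,\qquad\mu(N^2)\le C\nu^2 . \tag{13}
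$$

Call one of these pivotal bonds *admissible* if $N\le M\nu$ both when it is open and when it is closed. Here $M$ is a new large constant. Admissibility of $e$ does not depend on $\omega_e$, and the number $\tilde N$ of admissible bonds never exceeds $M\nu$.

Flipping one bond changes probabilities by a bounded factor. For $M$ large it follows that

$$
\mu(\tilde N1_B)\ge c_0\nu-C\mu(N1_{N>M\nu})\ge c_0\nu-C\nu/M\ge c_0\nu/2 .
$$

Hence the event $G_\rho=B\cap\{\tilde N\ge c_0\nu/4\}$ has probability at least $c_0/(4M)$.

**Step 2: good scales remain likely given $A$.** Suppose $2r\le\rho\le R/12$, and let $\xi$ be any configuration in $\Lambda_{\rho/2}$. We claim that

$$
\mu(A\cap G_\rho\mid\xi)\ge c_1\,\mu(A\mid\xi). \tag{14}
$$

Since $A\subset I_{2\rho}\cap O_{6\rho}$, mixing gives
$$\mu(A\mid\xi)\le C\mu(I_{2\rho}\mid\xi)\,\mu(O_{6\rho}).$$

For the lower bound, condition on $\mathcal C$, $\mathcal C'$ and the bonds between them. These data determine $G_\rho$ and reveal nothing inside $\mathcal C$ or outside $\mathcal C'$. Those two regions are then independent and have wired boundary conditions.

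By monotonicity, $S$ connects to $\mathcal C$ with conditional probability at least $\mu(I_{2\rho}\mid\xi)$. Likewise $S'$ connects to $\mathcal C'$ with conditional probability at least $\mu(O_{5\rho})$. Therefore

$$
\mu(A\cap G_\rho\mid\xi)\ge\mu(G_\rho\mid\xi)\,\mu(I_{2\rho}\mid\xi)\,\mu(O_{5\rho}).
$$

Mixing bounds $\mu(G_\rho\mid\xi)$ below, and Eq. (5) completes the proof of Eq. (14).

Choose large allowed scales $\rho_1<\dots<\rho_K$ with ratio $12$ and $K\ge c\ln(R/r)-C$. The events $G_{\rho_j}$ with $j<k$ are determined inside $\Lambda_{\rho_k/2}$. Applying Eq. (14) for $k=K,K-1,\dots,1$ gives, for any $a\in[0,1]$,

$$
\mu\Big(1_A\prod_{k}(1-a1_{G_{\rho_k}})\Big)\le(1-ac_1)^K\mu(A). \tag{15}
$$

**Step 3: moves invisible to the record.** Condition on $m$ and on all bonds other than $e$. Let $w_e$ be the conditional probability of the flipped state of $e$ divided by that of its present state. Because $V_0,V_1>0$, we have $w_e\ge\kappa$ for a constant $\kappa\in(0,1]$.

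Define a Markov kernel $T_k$ that leaves $m$ unchanged and flips at most one bond. It flips each admissible bond $e$ at scale $\rho_k$ with probability $\min(1,w_e)/(2M\nu)$. This is a Metropolis rule, so $T_k$ is reversible for $\mathbb P$. It has two further properties:

- It does nothing with probability at least $\frac12$.
- On $G_{\rho_k}$, it closes a pivotal bond with probability at least $2a$, where $a=\kappa c_0/(16M)$.

Each $T_k$ is self-adjoint and fixes functions of $m$. Hence $P_m=\mathbb E[T_K\cdots T_11_A\mid m]$, and

$$
\overline{P_m^2}\le\|T_K\cdots T_11_A\|_2^2=\mathbb P(\omega\in A,\ \tilde\omega\in A). \tag{16}
$$

Here $\tilde\omega$ is obtained from $\omega$ by the moves $T_1,\dots,T_K,T_K,\dots,T_1$.

Different scales act on disjoint annuli, and admissibility at a scale depends only on its own annulus. Implement the $2K$ moves with independent uniform variables on $[0,1]$, making a flip when the variable is below the total flip probability.

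Suppose $\omega\in G_{\rho_k}$. If the first variable for scale $k$ is below $2a$, a pivotal bond is closed. If the second exceeds $\frac12$, nothing further happens at that scale. The two circuits are then disconnected in $\tilde\omega$, so $\tilde\omega\notin A$.

These conditions on the uniform variables have probability $a$, independently for each $k$. The right side of Eq. (16) is therefore at most the left side of Eq. (15). This proves (c). $\blacksquare$

## III. The fixed-point theorem

Consider a family of random continuum configurations $\Omega$, indexed by domains in $\mathbb R^d$, each carrying a random distribution $\varphi$. We call the family *conformally covariant* if a conformal map $\psi$ sends the joint law of $(\Omega,\varphi)$ to that of the image domain. The field transforms with the factor $|\psi'|^{-X}$. In the whole space, the maps are the Möbius transformations.

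Gaussian measurement of strength $\Delta$, which corresponds to Eq. (1), produces the record

$$
m_\Delta=\varphi+\frac{W_{2\Delta}}{2\Delta}. \tag{17}
$$

Here $W_s$ is an independent Brownian motion whose increments are spatial white noises. A dilation by $b$ is equivalent to $\Delta\to b^{d-2X}\Delta$. When $2X<d$, the infrared limit is therefore $\Delta\to\infty$.

**Theorem 2.** *(i) For a conformally covariant family and every bounded observable $F$,*

$$
\boxed{\lim_{\Delta\to\infty}\mathbb E[F\mid m_\Delta]=\mathbb E[F\mid\varphi]} \tag{18}
$$

*almost surely and in every $L^p$, $p<\infty$. The law of the limiting random measure $\mathbb P(\Omega\in\cdot\mid\varphi)$ is conformally invariant.*

*(ii) For the Potts model with $\varphi=\mathcal E$, under Assumptions 1 and 2, the probabilities $\mathbb P(A(r,R)\mid\mathcal E)$ satisfy bounds (a) and (b) of Theorem 1 for all $0<r<R$. If $Q<4$, they also satisfy (c).*

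**Proof of (i).** We use the martingale underlying stochastic localization [19]. For $\Delta'<\Delta$, the differences $m_{\Delta'}-m_\Delta$ are functions of a Brownian bridge, which is independent of $(\Omega,\varphi,m_\Delta)$. Conditioning on $m_\Delta$ is thus equivalent to conditioning on $\mathcal G_\Delta=\sigma(m_{\Delta'}:\Delta'\le\Delta)$.

Since $m_\Delta(f)\to\varphi(f)$ almost surely for every test function, $\mathcal G_\infty=\sigma(\varphi,W)$. Martingale convergence and the independence of $W$ give Eq. (18).

A conformal map changes coordinates and multiplies $\varphi$ by a deterministic positive smooth function. The multiplication does not change $\sigma(\varphi)$. Conditioning on $\varphi$ therefore commutes with the map. $\blacksquare$

**Proof of (ii).** Write $P=\mathbb P(A(r,R)\mid\mathcal E)$. Let $P_m$ be the lattice quantity for $A(r/\eta,R/\eta)$, for any fixed choice of $V_0,V_1$.

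For (c), define $\hat{\mathcal E}_\eta(f)$ by replacing $\omega_e$ with $t(m_e)$ in $\mathcal E_\eta(f)$. By Eq. (9),

$$
\mathbb E\big|\hat{\mathcal E}_\eta(f)-\mathcal E_\eta(f)\big|^2\le C\eta^{-2}\lambda_{1/\eta}^2\longrightarrow0 .
$$

Let $h$ be a bounded continuous function of finitely many of the variables $\mathcal E(f)$. Then

$$
\mathbb E[Ph(\mathcal E)]=\lim_{\eta\to0}\mathbb E[P_mh(\hat{\mathcal E}_\eta)]\le\|h(\mathcal E)\|_2\,\liminf_{\eta\to0}\|P_m\|_2 .
$$

Such functions are dense in $L^2(\sigma(\mathcal E))$. Hence $\|P\|_2\le\liminf\|P_m\|_2$, and (c) passes to the limit.

For (a) and (b), note that Secs. II C and II D did not use the positivity of $V_0,V_1$. We apply them with $t(m_e)=\omega_e$. Each $g$ then takes the form

$$
g=e^{\mathcal E_\eta(f)}\big/\,\mathbb Ee^{\mathcal E_\eta(f)},
$$

where $f$ is constant on finitely many macroscopic annuli. Its values stay bounded as $\eta\to0$, by Assumption 1 and (F3). The denominator lies between $1$ and a constant, by the convexity estimate behind Eq. (8).

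Along a subsequence, these functions converge in law to functions of $\mathcal E$, jointly with the crossing indicator. Their second moments are bounded, so $\mathbb E[g1_A]$ converges and the bound on $\mathbb Eg^2$ persists. The variable $T$ is a bounded continuous function of them. Equations (11) and (12) therefore hold in the limit, and they imply (a) and (b) as before. $\blacksquare$

## IV. An unconditional example: the cosine of the free boson

Let $\Phi$ be the zero-boundary Gaussian free field in the unit disc, with covariance $G(x,y)=\ln|(1-x\bar y)/(x-y)|$. Let $\Phi_\eta$ be its convolution with a radial mollifier supported in a disc of radius $\eta$. For $X=\beta^2/2\in(0,1)$, the limit

$$
\mathcal E=\lim_{\eta\to0}\eta^{-X}\cos\beta\Phi_\eta=\text{const}\cdot(1-|x|^2)^{-X}:\!\cos\beta\Phi\!:
$$

exists in $L^2$ against compactly supported test functions and has moments of all orders [13]. It is conformally covariant with dimension $X$, so Theorem 2(i) applies.

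In the bosonic description of the Ashkin–Teller model, $\mathcal E$ is the energy and $\cos(\beta\Phi/2)$ is the polarization. The value $X=\frac12$ corresponds to the four-state Potts model. Aru and Junnila [20] showed that $:\!e^{i\beta\Phi}\!:$ determines $\Phi$, and asked what its real part retains.

Let $B_t$ be the average of $\Phi$ on the circle $|x|=e^{-t}$, and put $\mathcal P_t=\cos(\beta B_t/2)$. Then $\mathbb E\mathcal P_t=e^{-Xt/4}$.

**Theorem 3.** *For every $0<X<1$ there are $c,C,\gamma>0$ such that, for all $t\ge0$,*

$$
\boxed{c\,e^{-(X/2-\gamma)t}\ \le\ \overline{\mathbb E[\mathcal P_t\mid\mathcal E]^2}\ \le\ C\,e^{-Xt/4}.} \tag{19}
$$

Without measurement the middle quantity would equal $e^{-Xt/2}$. If $\mathcal E$ determined the polarization, it would tend to $\frac12$. The conformal fixed point differs from both.

**Proof of the upper bound.** Let $a=\pi/\beta>\pi/2$. We use the two-valued set $\mathbb A=\mathbb A_{-a,a}$ of Ref. [12], which exists for $a\ge\pi/2$ in this normalization. It has the following properties:

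- It is closed and connected, has zero area, and contains the boundary of the disc.
- We have $\Phi=h+\Psi$, where $h$ equals $a$ or $-a$ on each component of the complement. Given $(\mathbb A,h)$, the field $\Psi$ is a zero-boundary free field on that complement, with Green function $G^{\mathbb A}$.
- Minus the logarithm of the conformal radius of the complement, seen from $0$, is distributed as the exit time of Brownian motion from $(-a,a)$.

The field $\Phi'=h-\Psi$ has the same law as $\Phi$. We claim that it has the same energy field. Indeed,

$$
\cos\beta\Phi'_\eta-\cos\beta\Phi_\eta=2\sin(\beta h_\eta)\sin(\beta\Psi_\eta),
$$

and the first sine vanishes outside the $\eta$-neighbourhood $\mathbb A^\eta$ of $\mathbb A$. For centred jointly Gaussian $U,V$ with nonnegative covariance,

$$
0\le\mathbb E[\sin U\sin V]=e^{-(\mathbb EU^2+\mathbb EV^2)/2}\sinh\mathbb E[UV]\le\mathbb E[UV].
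$$

Multiply the difference by $\eta^{-X}$ and integrate against a test function. The conditional second moment of the result is at most

$$
C\eta^{-2X}\iint_{\mathbb A^{2\eta}\times\mathbb A^{2\eta}}G^{\mathbb A}(x,y)\,d^2x\,d^2y .
$$

Since $\mathbb A$ is connected and has diameter $2$, Brownian motion started in $\mathbb A^{2\eta}$ hits $\mathbb A$ within time $\eta^2$ with probability bounded below. By the strong Markov property, $\sup_x\int_{\mathbb A^{2\eta}}G^{\mathbb A}(x,y)\,d^2y\le C\eta^2$. The second moment is thus $O(\eta^{2-2X})$, which tends to zero and proves the claim.

If $\mathrm{dist}(0,\mathbb A)>e^{-t}$, then $B'_t=\pm2a-B_t$, so $\mathcal P'_t=-\mathcal P_t$. Since $(\Phi,\mathcal E)$ and $(\Phi',\mathcal E)$ have the same law,

$$
\big|\mathbb E[\mathcal P_t\mid\mathcal E]\big|=\tfrac12\big|\mathbb E[\mathcal P_t+\mathcal P_t'\mid\mathcal E]\big|\le\mathbb P\big(\mathrm{dist}(0,\mathbb A)\le e^{-t}\mid\mathcal E\big).
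$$

The right side is at most $1$. By Koebe's theorem and the law of the exit time, its mean is at most $Ce^{-\pi^2t/(8a^2)}=Ce^{-Xt/4}$. $\blacksquare$

**Proof of the lower bound.** Fix a smooth $f\ge0$ of integral one, supported in $1\le|x|\le2$. For small $\epsilon,\theta>0$, let $\rho_k=\epsilon^k$ and $K=\lfloor t/\ln(1/\epsilon)\rfloor$. Define

$$
y_k=\rho_k^{X-2}\int f(x/\rho_k)\,\mathcal E(x)\,d^2x,\qquad T=\prod_{k=1}^K(1+\theta y_k).
$$

For charges $q_j=\pm1$ at points with $|x_j|\ge e^{-t}$, Gaussian integration gives

$$
\mathbb E\Big[e^{i\alpha B_t}\prod_j:\!e^{iq_j\beta\Phi(x_j)}\!:\Big]=e^{-\alpha^2t/2}\prod_j|x_j|^{\alpha\beta q_j}\prod_{i<j}e^{-2Xq_iq_jG(x_i,x_j)}. \tag{20}
$$

Every such term is positive. For points $x,x'$ at scales $k<k'$, we have $G(x,x')=-\ln|x|+O(\epsilon^{k'-k})$. The errors contribute a bounded factor per point. Until $\epsilon$ is fixed below, all constants are independent of small $\epsilon$ and $\theta$.

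First take $\alpha=\beta/2$, with one point at each scale in a set $\mathcal S$. Including its prefactor, the point at scale $k$ carries the power $\rho_k^{X(1+q+2qq_{\rm in})}$. Here $q$ is its charge and $q_{\rm in}$ is the sum of the charges $q_j$ at smaller radii.

Keep only the alternating assignment whose innermost charge is $-1$. For this assignment every exponent vanishes. Thus $\mathbb E[\mathcal P_t\prod_{k\in\mathcal S}y_k]\ge c^{|\mathcal S|}e^{-Xt/4}$, and

$$
\mathbb E[\mathcal P_tT]\ge(1+c\theta)^Ke^{-Xt/4}. \tag{21}
$$

Next expand $T^2=\prod_k(1+2\theta y_k+\theta^2y_k^2)$ and use Eq. (20) with $\alpha=0$. Two points at the same scale give an integrable singularity because $2X<2$.

Let $n_k$ be the total charge at scales $k,\dots,K$, with $n_{K+1}=0$. The powers of the radii combine to

$$
\prod_k\rho_k^{X(n_k^2-n_{k+1}^2)}=\prod_k\epsilon^{Xn_k^2}.
$$

Replacing $|x|$ by $\rho_k$ in the interactions with smaller scales costs at most $16^{X|n_{k+1}|}$ at scale $k$. Therefore

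$$
\mathbb ET^2\le\sum_{n_1,\dots,n_K}\ \prod_{k=1}^Kw(n_k-n_{k+1})\,(16\epsilon)^{Xn_k^2},
$$

where $w(0)=1+C\theta^2$, $w(\pm1)=C\theta$, $w(\pm2)=C\theta^2$, and $w$ vanishes otherwise.

Choose $\epsilon$ with $(16\epsilon)^X\le\theta$, and sum over $n_1,n_2,\dots$ in turn. The sum over $n_k$ is at most $1+C\theta^2$ if $n_{k+1}=0$. Otherwise it is at most $C\theta\le1$. Hence $\mathbb ET^2\le(1+C\theta^2)^K$.

Since $T$ is a function of $\mathcal E$, the Cauchy–Schwarz inequality and Eq. (21) give

$$
\overline{\mathbb E[\mathcal P_t\mid\mathcal E]^2}\ \ge\ \frac{\mathbb E[\mathcal P_tT]^2}{\mathbb ET^2}\ \ge\ e^{-Xt/2}\left[\frac{(1+c\theta)^2}{1+C\theta^2}\right]^K .
$$

For small $\theta$ the bracket exceeds one. $\blacksquare$

## V. Discussion and Outlook

For $2<Q<4$, under assumptions on the unmeasured Potts model alone, the flow generated by energy measurements ends at a conformally invariant, multifractal fixed point. Multifractality on the lattice requires only the relevance of the energy. For the cosine of the free boson, the existence of a nontrivial conformal fixed point requires no assumption.

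Several things are not proved here.

1. We do not compute the exponents or $c_{\rm eff}$. We also do not show that $X_n$ is unbounded, or that the bound $(\ln n)^2$ is sharp.
2. Theorem 2 takes the continuum limit first and then sends $\Delta\to\infty$. Theorem 1 works at fixed lattice strength. Both settings obey the same kind of bounds, but we do not show that they have the same long-distance limit.
3. The estimate (F2) is unavailable at $Q=4$, and we do not know whether $X_2>X_1$ there. It is natural to ask whether the energy field then determines the FK clusters.
4. The arguments use Bayes' rule in an essential way, since averaging the conditioned measure over records returns the pure model. They do not apply to uncorrelated impurities, described by the limit of zero replicas.

## Appendix A: Proof of Lemma 1

By Assumption 1 and (F3), for $\ell\le\ell'$,

$$
c\,(\ell'/\ell)^{2-X}\le\frac{\ell'^2\delta(\ell')}{\ell^2\delta(\ell)}\le C(\ell'/\ell)^2 . \tag{A1}
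$$

Together with $|\lambda|L^2\delta(L)\asymp1$, this shows that $|\lambda|\asymp\lambda_\ell$ implies $L(\lambda)\asymp\ell$. Part (ii) follows from the exponential bound in (F3) and monotonicity.

For (i), monotonicity reduces the claim to $\lambda=\pm k\lambda_\ell$. By Assumption 1, $\sum_{s\le L}s\,\delta(s)^2\le CL^2\delta(L)^2$. Hence, for $\lambda'$ between $0$ and $\lambda$,

$$
\frac d{d\lambda'}\mu_{\lambda'}(\omega_e)\le C\,\frac{\delta(L(\lambda'))}{|\lambda'|}.
$$

Equation (A1) gives $L(\lambda')\ge c\ell\,|\lambda/\lambda'|^{1/2}$, so $\delta(L(\lambda'))\le C|\lambda'/\lambda|^c\delta(\ell)$. Integration yields $|\mu_\lambda(\omega_e)-\frac12|\le C\delta(\ell)$.

Finally, $\mu^\xi_{\Lambda_\ell,\lambda}(\omega_e)$ and $\mu_\lambda(\omega_e)$ both lie between the free and wired values. They therefore differ by at most
$$D_\lambda(\ell)\le D_\lambda(\min(\ell,L))\le C\delta(\ell).\qquad\blacksquare$$

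## Appendix B: Moments of the number of pivotal bonds

This is the usual computation [14, 15], with (F1) and (F2) in place of independence.

For the first moment, take a bond in $\Lambda_{4\rho}\setminus\Lambda_{3\rho}$ with four separated alternating arms to distance $\rho/4$. By (F1) and (F2), the following extensions together have constant cost:

- One open arm is extended to $\Lambda_\rho$ and the other to $\partial\Lambda_{6\rho}$.
- Open circuits are added in the inner and outer annuli.
- The two dual arms are joined around the origin inside $\Lambda_{5\rho}\setminus\Lambda_{2\rho}$.

The bond is then pivotal for $B$, and it is open with conditional probability bounded below. Summing over bonds gives $\mu(N1_B)\ge c_0\rho^2\pi_4(\rho)$.

For the second moment, every pivotal bond has four alternating arms to distance $\rho/2$. Two pivotal bonds at distance $s$ each have four arms to distance $s/4$. If $s\le\rho/8$, there are also four arms from radius $2s$ to radius $\rho/2$ around the first bond. Mixing and quasi-multiplicativity bound the probability of these events by $C\pi_4(s)\pi_4(\rho)$.

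By (F2), $\pi_4(s)\le C(\rho/s)^{2-c}\pi_4(\rho)$. Therefore

$$
\mu(N^2)\le C\rho^2\pi_4(\rho)\sum_{1\le s\le8\rho}s\,\pi_4(s)\le C\big(\rho^2\pi_4(\rho)\big)^2 .
$$

This proves Eq. (13). $\blacksquare$
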